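# One-Pass Boosting Without Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate a booster can be when it reads its base classifiers once, in an order that it does not control.

Suppose that $k$ of the base classifiers have advantage $\gamma$ and err independently. After a random shuffle, one pass is enough for error $\exp(-\Omega(\gamma^2k))$. We first give a simple one-pass algorithm whose error in *every* order is $\exp(-\Omega(\min\{\gamma\sqrt k,\ \gamma^2k/\log^2(1/\gamma)\}))$.

We then prove that both terms in this exponent are optimal. The lower bound holds for all learners with limited memory, whatever their sample size, running time or final prediction rule.

For constant $\gamma$, a long list of base classifiers and $p\le k$ passes, the optimal error is $\exp(-\Theta(\sqrt{pk}))$. A single shuffle is therefore worth $\Theta(k)$ passes.

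## 1 Introduction

A boosting algorithm ordinarily searches its whole pool of base classifiers in every round. When the pool is very large, these searches dominate the cost. Barutcuoglu, Long and Servedio [3] proposed reading the pool only once, and deciding on the spot whether to use each classifier.

They analyzed this proposal in the framework of Dasgupta and Long [6]. Among $n$ base classifiers there are $k$ unknown ones that have advantage $\gamma$ and make independent mistakes. The others are arbitrary. The algorithm of [6] reaches error $\exp(-\Omega(\gamma^2k))$ with $\Theta(k)$ searches of the pool. For constant $\gamma$, it is shown in [3] that a "picky" booster, which skips classifiers with a small current advantage, does as well in one pass.

The first step of that algorithm is to put the pool in random order. This step is not always available. Features may come out of an enumeration procedure, sit in sequential storage, or be released over time. Order can matter, because using one classifier may reweight the data so that a later one looks useless; an example in [3] shows this hurting AdaBoost. It leaves open whether the harm is a defect of particular algorithms or a limit on one-pass learning itself. We show that it is a limit, and find its size up to constant factors.

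**Contributions.** Let $a=\ln(1/\epsilon)$ and $\Lambda=\ln(1/\gamma)$. With unrestricted access to the pool, or with one pass in random order, error $\epsilon$ takes $k=\Theta(a/\gamma^2)$ diverse classifiers. Our main result is that with one pass in the worst order, the necessary and sufficient number is

$$k=\Theta\!\left(\frac{a}{\gamma^2}\,\bigl(a+\Lambda^2\bigr)\right).$$

Solving for $\epsilon$ gives the error bound in the abstract.

Section 2 presents the algorithm, LookbackBoost. Besides asking that a classifier have a good advantage now, it asks that this advantage has not dropped much since a few earlier rounds. It computes $O(\Lambda)$ weighted sums for each classifier, never revises a decision, and outputs an unweighted majority vote. With $p$ passes it succeeds once

$$k\ \ge\ C\,\frac{a}{\gamma^2}\left(1+\frac ap+\frac{\Lambda^2}{p}\right).\tag{1}$$

Section 3 shows that every $p$-pass learner with $S$ bits of memory needs

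$$k\ \ge\ c\,\frac{a}{\gamma^2}\left(1+\frac ap+\frac{\Lambda^2}{p^2}\right),\tag{2}$$

provided that $n\ge (S\cdot\mathrm{poly}(p,k,1/\epsilon))^p$. Here $C$ and $c$ are absolute constants. For one pass, this covers memory up to $\epsilon^2n/(10k^3)$. Some condition of this form on $n$ is needed (Proposition 8).

The two bounds match for any constant number of passes. They also match for all $p$ when $a=\Omega(\Lambda^2)$, which includes the case of constant $\gamma$ treated in [3]. In that case, on a long unshuffled list, the $\Theta(k)$ passes of [6] cannot be reduced. When $p$ grows and $a\ll\Lambda^2$, we leave open the gap between the last terms of (1) and (2).

Related effects are known for other streaming problems. Elenberg et al. [7] separate random from worst-case order for weakly submodular maximization, by hiding useful elements among lookalikes. A square-root loss for one pass occurs in streaming set cover [4, 8]. Kearns, Roth and Ryu [10] study regression on features visited in sequence. These results do not bound the error attainable with diverse classifiers.

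Our proofs borrow several tools. The capped example weights come from smooth boosting [2, 13]. The dyadic decomposition in Section 2 and the matrix in Section 3.3 come from the Rademacher–Menshov theorem on orthogonal series and the classical proof of its sharpness (see [9]). Lemma 9 is a round elimination argument in the style of [11, 12].

## 2 Learning with diverse base classifiers in any order

Let $\mathcal D$ be a distribution over $X\times\{-1,1\}$, and let $b_1,\dots,b_n:X\to\{-1,1\}$ be a list of base classifiers. Throughout, $0<\gamma,\epsilon\le1/4$ and $n\ge2$, and asymptotic notation hides only absolute constants.

**Definition 1 ([3, 6])** *A set $G$ of classifiers is* diverse and $\gamma$-good *if, under $\mathcal D$, the events $\{g(x)=y\}$ for $g\in G$ are mutually independent and each has probability at least $\frac12+\gamma$.*

**Definition 2 ($p$-pass learner)** *Training examples $(x_1,y_1),\dots,(x_m,y_m)$ and a test example $(x,y)$ are drawn independently from $\mathcal D$. The* column *of $b_i$ is $(b_i(x_1),\dots,b_i(x_m),b_i(x))$. A $p$-pass learner with memory $S\ge1$ reads the $n$ columns in order, $p$ times, and retains $S$ bits from one column to the next. It has free access to the training labels, its position in the stream and random coins, and its computation is unrestricted. At the end it predicts $y$. Its* error *is the probability that this prediction is wrong.*

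Supplying the test bit lets one definition cover many kinds of algorithm. A booster that selects a few classifiers can store their test bits. One that gives a weight to every classifier as it passes, such as Naive Bayes or one-pass AdaBoost, can keep a running vote. Our algorithm uses the test bits only to evaluate its final majority.

**LookbackBoost.** Let $T=\lfloor2a/\gamma^2\rfloor+1$, and let $L$ be the largest power of two not exceeding $1/\gamma^2$. Write $t^{(\ell)}=\ell\lfloor t/\ell\rfloor$. The *checkpoints* of $t$ are the members of

$$\mathcal C(t)=\{t^{(\ell)}:\ \ell=1,2,4,\dots,L\}.$$

Once $h_1,\dots,h_t$ have been accepted, put $f_t(x,y)=-\gamma\sum_{i\le t}yh_i(x)$. Let $\mathcal D_t$ have density

$$w_t=\min\{1/\epsilon,\ e^{f_t}/Z_t\}$$

with respect to $\mathcal D$, where $Z_t$ is chosen so that $\mathbf E_{\mathcal D}[w_t]=1$. Thus $\mathcal D_0=\mathcal D$. The *edge* of $h$ at time $t$ is $e_t(h)=\mathbf E_{\mathcal D_t}[yh(x)]$, which is twice its advantage. The algorithm uses estimates $\hat e_t(h)$ that are within $\gamma/4$ of $e_t(h)$. We explain later how to get them from a sample.

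1. Set $t=0$.
2. When a base classifier $h$ is read, accept it if
   - (i) $\hat e_t(h)\ge5\gamma/4$, and
   - (ii) $\hat e_t(h)\ge\hat e_s(h)-\gamma$ for every $s\in\mathcal C(t)$.

   On acceptance, set $h_{t+1}=h$ and increase $t$ by one. Otherwise skip $h$.
3. As soon as $t=T$, halt and output $Maj(h_1,\dots,h_T)$.

A classifier may be accepted again in a later pass. Test (i) is ordinary pickiness. Test (ii) slows the drift of the distribution: in $j$ rounds after a checkpoint it moves a Hellinger distance of order $\gamma\sqrt j$, where the triangle inequality alone would allow $\gamma j$.

The first lemma makes this precise. Write $\psi_t=\sqrt{w_t}$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal D)$.

**Lemma 3** *In any run of LookbackBoost:*

*(a) if the algorithm halts, its output has error less than $\epsilon$;*

*(b) $\|\psi_s-\psi_t\|^2\le2\gamma^2(t-s)$ whenever $s\in\mathcal C(t)$.*

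**Proof:** Call a distribution *smooth* if its density with respect to $\mathcal D$ is at most $1/\epsilon$. Let $\Psi_t=\mathbf E_{\mathcal D_t}[f_t]-\mathrm{KL}(\mathcal D_t\|\mathcal D)$. The function $f_t-\ln w_t-\ln Z_t$ is nonnegative, and it vanishes except where $w_t=1/\epsilon$. Among smooth distributions, its mean is therefore largest under $\mathcal D_t$. So for every smooth $Q$,

$$\mathbf E_Q[f_t]-\mathrm{KL}(Q\|\mathcal D)+\mathrm{KL}(Q\|\mathcal D_t)=\mathbf E_Q[f_t-\ln w_t]\le\Psi_t.\tag{3}$$

Take $Q=\mathcal D_{t+1}$ and let $\delta=e_t(h_{t+1})-e_{t+1}(h_{t+1})$. Pinsker's inequality gives $\mathrm{KL}(\mathcal D_{t+1}\|\mathcal D_t)\ge\delta^2/2$. Hence

$$\Psi_{t+1}\le\Psi_t-\delta^2/2-\gamma e_{t+1}(h_{t+1})\le\Psi_t-\gamma e_t(h_{t+1})+\gamma^2/2.\tag{4}$$

(a) By test (i), $e_t(h_{t+1})\ge\gamma$. Since $\Psi_0=0$, we get $\Psi_T\le-T\gamma^2/2<-a$. Every mistake of the majority lies in the event $\{f_T\ge0\}$. If this event had probability at least $\epsilon$, conditioning $\mathcal D$ on it would give a smooth $Q$ with $\mathrm{KL}(Q\|\mathcal D)\le a$. Then (3) would give $\Psi_T\ge-a$, a contradiction.

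(b) If $s\in\mathcal C(t)$, then $s\in\mathcal C(i)$ for $s\le i<t$. Test (ii) thus gives $e_s(h_{i+1})-e_i(h_{i+1})\le3\gamma/2$ for these $i$. Using (3) with $Q=\mathcal D_s$ and then (4),

$$\mathrm{KL}(\mathcal D_s\|\mathcal D_t)\le\Psi_t-\Psi_s+\gamma\sum_{i=s}^{t-1}e_s(h_{i+1})\le\sum_{i=s}^{t-1}\Bigl(\gamma\bigl(e_s(h_{i+1})-e_i(h_{i+1})\bigr)+\frac{\gamma^2}2\Bigr)\le2\gamma^2(t-s).$$

The squared Hellinger distance $\|\psi_s-\psi_t\|^2$ is at most this divergence. $\square$

Now fix a diverse and $\gamma$-good set $G$. A *unit combination* is a function

$$V=\sum_{g\in G}\alpha_g\bigl(yg(x)-e_0(g)\bigr)\qquad\text{with}\quad\sum_g\alpha_g^2=1.$$

Its *support* is $\{g:\alpha_g\ne0\}$. The next lemma is our only use of independence. It says that a smooth distribution can inflate the second moments of only a few disjointly supported combinations at once.

**Lemma 4** *(a) Let $V_1,\dots,V_r$ be unit combinations with disjoint supports. If $Q$ has density at most $\beta$ with respect to $\mathcal D$, then $\sum_i\mathbf E_Q[V_i^2]\le4\ln\beta+2r$.*

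*(b) For every unit combination $V$ and all $s,t$, we have $\|V(\psi_s-\psi_t)\|^2\le12a\,\|\psi_s-\psi_t\|$.*

**Proof:** (a) Hoeffding's lemma gives $\mathbf E_{\mathcal D}[e^{\lambda V_i}]\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives $\mathbf E_{\mathcal D}[e^{V_i^2/4}]\le\sqrt2$. The $V_i$ are independent under $\mathcal D$, so by Jensen's inequality

$$\exp\Bigl(\tfrac14\sum_i\mathbf E_Q[V_i^2]\Bigr)\le\beta\,\mathbf E_{\mathcal D}\Bigl[\exp\Bigl(\tfrac14\sum_iV_i^2\Bigr)\Bigr]\le\beta\,2^{r/2}.$$

(b) Let $d=\|\psi_s-\psi_t\|\le\sqrt2$, and assume $d>0$. The function $(\psi_s-\psi_t)^2/d^2$ is a density bounded by $1/(\epsilon d^2)$. By (a), and because $a\ge1$,

$$\|V(\psi_s-\psi_t)\|^2\le d^2\bigl(4a+2+8\ln(1/d)\bigr)\le d\,\bigl(6\sqrt2\,a+8/e\bigr)\le12ad.\qquad\square$$

We can now prove the guarantee.

**Theorem 5** *There is a constant $C$ with the following property. Suppose the list contains a diverse and $\gamma$-good set $G$ whose size $k$ satisfies (1). Then, whatever the order of the list, LookbackBoost halts within $p$ passes and outputs a classifier with error less than $\epsilon$.*

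**Proof:** Say that $g\in G$ is *masked* at time $t$ if $e_s(g)-e_t(g)>\gamma/2$ for some $s\in\mathcal C(t)\cup\{0\}$. Since $e_0(g)\ge2\gamma$, a member of $G$ that is not masked passes both tests. The main step is to bound how many members can be masked, when an adversary chooses a separate time for each.

**Claim 6** *Fix any run, and let $B\subseteq G$. Suppose each $g\in B$ is masked at some time $t(g)$, and all these times lie in an interval of length $\Delta\ge0$. Then $|B|=O\bigl(\Delta(a+\Lambda^2)+a/\gamma^2\bigr)$.*

Granting the claim, suppose the algorithm has not halted after $p$ passes. Some pass then has $\Delta<T/p$ acceptances. At least $k-\Delta$ members of $G$ are skipped in that pass, and each is masked when it is read. Therefore $k=O\bigl((T/p)(a+\Lambda^2)+a/\gamma^2\bigr)$, which contradicts (1) for large $C$. Lemma 3(a) bounds the error. (Theorem 5) $\square$

**Proof of Claim 6:** For $g\in B$ and $t=t(g)$, consider the chain

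$$0,\ t^{(L)},\ t^{(L/2)},\ \dots,\ t^{(1)}=t.$$

It contains $\mathcal C(t)\cup\{0\}$, so the absolute changes in the edge of $g$ along its links add up to more than $\gamma/2$.

Fix a scale $\ell\in\{1,2,4,\dots,L\}$. Partition $B$ into the nonempty sets $B_v=\{g\in B:t(g)^{(\ell)}=v\}$. There are at most $\Delta/\ell+2$ of them. Let $u=u(v)$ be the predecessor of $v$ in the chain: $u=v^{(2\ell)}$ if $\ell<L$, and $u=0$ if $\ell=L$. Define $\sigma_\ell\ge0$ by

$$\sigma_\ell^2=\sum_v\sum_{g\in B_v}\bigl(e_u(g)-e_v(g)\bigr)^2.$$

The triangle inequality in $\mathbb R^B$ gives

$$\frac\gamma2\sqrt{|B|}\le\sum_\ell\sigma_\ell.\tag{5}$$

For each $v$, choose a unit combination $V_v$ supported in $B_v$ with coefficients proportional to $e_u(g)-e_v(g)$. If these all vanish, any choice will do. Then

$$\sigma_\ell^2=\sum_v\bigl(\mathbf E_{\mathcal D_u}[V_v]-\mathbf E_{\mathcal D_v}[V_v]\bigr)^2.$$

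*The top scale.* For $\ell=L$ we have $\mathbf E_{\mathcal D_u}[V_v]=0$, and $\mathbf E_{\mathcal D_v}[V_v^2]\le4a+2$ by Lemma 4(a). As $L>1/(2\gamma^2)$,

$$\sigma_L^2=O\bigl(a(\gamma^2\Delta+1)\bigr).\tag{6}$$

*The other scales.* Let $\ell<L$ and $\tau=\gamma^2\ell\le1/2$. Here $u\in\mathcal C(v)$ and $v-u\le\ell$. By Cauchy–Schwarz and Lemma 3(b),

$$\bigl(\mathbf E_{\mathcal D_u}[V_v]-\mathbf E_{\mathcal D_v}[V_v]\bigr)^2=\bigl\langle\psi_u-\psi_v,\ V_v(\psi_u+\psi_v)\bigr\rangle^2\le2\tau\,\|V_v(\psi_u+\psi_v)\|^2.\tag{7}$$

Bounding the last squared norm by $O(a)$ would prove the claim with $a\Lambda^2$ in place of $a+\Lambda^2$. To do better, we measure many of the $V_v$ against a single distribution.

Let $\ell'$ be the least power of two that is at least $\sqrt{\ell L}$. Then $2\ell\le\ell'\le L$ and $\sqrt{\tau/2}\le\gamma^2\ell'\le2\sqrt\tau$. The time $s=s(v)=v^{(\ell')}$ is a checkpoint of both $u$ and $v$. By Lemma 3(b), $\psi_u$ and $\psi_v$ are both within $2\tau^{1/4}$ of $\psi_s$. Writing $\psi_u+\psi_v=2\psi_s+(\psi_u-\psi_s)+(\psi_v-\psi_s)$ and applying Lemma 4(b), we get

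$$\|V_v(\psi_u+\psi_v)\|^2\le12\,\mathbf E_{\mathcal D_s}[V_v^2]+144\,a\tau^{1/4}.\tag{8}$$

There are at most $\Delta/\ell'+2$ values of $s$. Applying Lemma 4(a) once for each of them,

$$\sum_v\mathbf E_{\mathcal D_{s(v)}}[V_v^2]\le4a(\Delta/\ell'+2)+2(\Delta/\ell+2).\tag{9}$$

Now $\tau\Delta/\ell=\gamma^2\Delta$ and $\tau\Delta/\ell'\le\gamma^2\Delta\sqrt{2\tau}$. So (7)–(9) give

$$\sigma_\ell^2=O\bigl(\gamma^2\Delta\,(1+a\tau^{1/4})+a\tau\bigr).\tag{10}$$

There are $O(\Lambda)$ scales, and their values of $\tau$ form a geometric progression bounded by $1/2$. Summing the square roots of (6) and (10),

$$\sum_\ell\sigma_\ell=O\bigl(\gamma\sqrt\Delta\,(\Lambda+\sqrt a)+\sqrt a\bigr).$$

Together with (5), this proves the claim. $\square$

**Estimating the edges.** Let $\hat{\mathbf E}$ denote the average over the training sample. Put $\hat w_t=\min\{1/\epsilon,\ e^{f_t}/\hat Z_t\}$, with $\hat Z_t$ chosen so that $\hat{\mathbf E}[\hat w_t]=1$, and let $\hat e_t(h)=\hat{\mathbf E}[\hat w_t\,yh(x)]$.

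**Corollary 7** *If (1) holds with a large enough $C$, there is a $p$-pass learner with error at most $\epsilon$ that uses $m=O\bigl(T\ln n/(\epsilon\gamma^2)\bigr)$ examples and $O(Tm)$ bits of memory.*

**Proof:** The function $\hat w_t-w_t$ has constant sign, so $\hat{\mathbf E}|\hat w_t-w_t|=|\hat{\mathbf E}[w_t]-1|$. Hence

$$|\hat e_t(h)-e_t(h)|\le\bigl|\hat{\mathbf E}[w_t]-1\bigr|+\bigl|\hat{\mathbf E}[w_tyh(x)]-\mathbf E_{\mathcal D}[w_tyh(x)]\bigr|.$$

For fixed $h_1,\dots,h_t,h$, the variables being averaged have magnitude and second moment at most $1/\epsilon$. By Bernstein's inequality, each term exceeds $\gamma/8$ with probability at most $2e^{-\Omega(\epsilon\gamma^2m)}$. There are at most $n^{T+1}$ such sequences with $t<T$. So all the estimates are accurate except with probability $\epsilon$. Now apply Theorem 5, running everything with $\epsilon/2$ in place of $\epsilon$. Only the accepted columns need to be retained. $\square$

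If the checkpoint weights are cached, each classifier read costs $O(\Lambda m)$ arithmetic operations, and each acceptance costs a further $O(m\log m)$.

**When order is harmless.** Claim 6 also identifies two situations with no loss. Part (a) below shows that the same algorithm has the random-order guarantee of [3]. Part (b) applies Clarkson's reweighting method [5], in its streaming form [1]. It explains why a lower bound for many passes needs a long list.

**Proposition 8** *If $k\ge Ca/\gamma^2$ for a large enough $C$, then error $\epsilon$ can be achieved*

*(a) by one pass of LookbackBoost, if the order is uniformly random;*

*(b) in $p$ passes in any order, with memory $n^{2/p}\,\mathrm{poly}(p,1/\gamma,1/\epsilon,\log n)$.*

**Proof:** Run the algorithm with parameter $\epsilon/3$, and fix a sample on which all estimates are accurate. For large $C$ we have $k\ge8T$. Also, by Claim 6 with $\Delta=0$, at most $k/4$ members of $G$ are masked at any one time.

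(a) Given the past, each of the first $\lceil k/2\rceil$ members of $G$ to arrive is uniform among at least $k/2$ unread members. If the algorithm is still running, it accepts that member with probability at least $1/2$. By Azuma's inequality, it fails to halt with probability at most $e^{-k/16}\le\epsilon/3$.

(b) Let $\lambda=\lceil5n^{2/p}\rceil$, and give each base classifier weight 1. In each pass, use reservoir sampling to draw $\lceil\lambda(T\ln n+\ln(3p/\epsilon))\rceil$ classifiers independently, in proportion to their weights. Cycle LookbackBoost over them until it halts or reaches a state that rejects them all. In the second case, store that state, and multiply by $\lambda$ the weight of each classifier in the list that it would accept. The weights can be recomputed from the stored states.

There are at most $n^T$ states. By a union bound, except with probability $\epsilon/3$, each stored state accepts at most a $1/\lambda$ fraction of the current weight. The total weight then at most doubles in each pass. But each stored state accepts at least half of $G$. After $p$ unsuccessful passes, some member of $G$ would have weight at least $\lambda^{p/2}>2^pn$, which is impossible. $\square$

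## 3 For one-pass boosting, LookbackBoost is optimal

We hide each good classifier among decoys that look exactly like it at the moment it is read. Section 3.1 gives a general way to do this, and shows that a learner with little memory does hardly better than it could with the decoys alone. Sections 3.2 and 3.3 give two families of decoys that are poor predictors even when all of them are used together.

### 3.1 The construction

The list has $R$ *stages*. The construction is specified by:

- a distribution $\nu$ on $\mathbb R$, and integers $0\le c_1\le\dots\le c_R<J$;
- a random *background* variable $\omega$;
- for each stage $j$, a function $F_j(y,\omega,W)\in\{-1,1\}^\kappa$, where $W$ is a $p\times J$ array.

Stage $j$ has its own complete $N$-ary tree of depth $p$. Each internal node of this tree holds $c_j$ variables, and each edge holds $J-c_j$ variables. A leaf determines an array $W$: row $i$ consists of the variables of the $i$th node on the path from the root, followed by those of the $i$th edge. One leaf in each tree is designated as *true*. This choice is the same for all examples.

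An example is generated as follows.

1. Independently draw a uniform label $y$, the background $\omega$, and a $p\times J$ array $W^*$ with independent entries from $\nu$.
2. In every tree, fill in the path to the true leaf so that its array is $W^*$. Draw all other variables independently from $\nu$.
3. For each leaf of tree $j$, with array $W$, compute the $\kappa$ bits $F_j(y,\omega,W)$. Let $x$ be the concatenation of all these bits, stage by stage.

The base classifiers are the $R\kappa N^p$ coordinates of $x$. The true leaves will supply the diverse set. Changing the choice of true leaves only reorders the list.

The *decoy source* is defined in the same way, except that the last edge of each true path gets fresh independent variables. It has the following property.

> $(*)$ For each leaf of tree $j$ there is an $i\in\{1,\dots,p\}$ such that its array shares with $W^*$ the first $i-1$ rows and the first $c_j$ entries of row $i$. Its remaining entries are drawn independently of $(y,\omega,W^*)$.

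Here the $i$th edge is the one at which the path leaves the true path, or the last edge in the case of the true leaf. We call it the *exit edge* of the leaf. Let $q$ be the Bayes error of the decoy source, that is, the least error of any function of all of $x$.

**Lemma 9** *For every $p$-pass learner with memory $S$ and any sample size, there is a choice of true leaves for which its error on the real source is at least $q-2pR\sqrt{S/N}$.*

**Proof:** Choose the true leaves independently and uniformly. On the decoy source the learner has error at least $q$, so it suffices to compare its behavior on the two sources.

Fix the labels and backgrounds of all $m+1$ examples, and regard each variable as the vector of its $m+1$ values. Give player $j$ all the variables of tree $j$, but not the location of its true leaf. The players can simulate the learner with a $p$-round protocol. In each round, players $1,\dots,R$ in turn write $S$ bits on a blackboard. The final message gives the output, namely whether the prediction is wrong.

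Let $\delta=\sqrt{S/N}$. We show by induction on $d$ that a $d$-round protocol, with public and private coins, distinguishes real from decoy instances of depth $d$ with advantage at most $2dR\delta$. In proving this we may fix the public coins.

Let $v$ be the first row of $W^*$. Player $j$ holds $v_{\le c_j}$ and $N$ *branches*, each consisting of an edge from the root together with the subtree below it. One branch, at a uniformly random position, is planted. It equals $(v_{>c_j},I_j)$, where $I=(I_1,\dots,I_R)$ is an instance of depth $d-1$, of the same kind and independent of $v$. This describes every case except the decoy instance of depth 1, which has no planted branch. In both kinds of instance, a single tree $I_j$ has independent, identically distributed variables.

Let $M$ be the messages of the first round. Let $M'$ be the messages sent if every planted branch is replaced by a fresh one. We first show that

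$$d_{TV}\bigl((v,I,M),\ (v,I,M')\bigr)\le R\delta.\tag{11}$$

In hybrid $j$, the replacement is made for players $1,\dots,j$. To compare hybrids $j-1$ and $j$, condition on $v_{\le c_j}$ and the first $j-1$ messages. Since $c_1\le\dots\le c_j$, these messages depend only on $v_{\le c_j}$ and independent randomness. So $(v_{>c_j},I)$ keeps its original distribution.

In both hybrids, player $j$ computes its message $M_j$ from independent, identically distributed branches $Y_1,\dots,Y_N$. Put $Y=(v_{>c_j},I_j)$. In hybrid $j-1$ we have $Y=Y_K$ for an independent uniform index $K$. In hybrid $j$, the variable $Y$ is independent of $M_j$. The KL divergence between the two laws of $(Y,M_j)$ is therefore the mutual information

$$\mathbf I(Y_K;M_j)\le\mathbf I(Y_K;M_j\mid K)=\frac1N\sum_{i=1}^N\mathbf I(Y_i;M_j)\le\frac{S\ln2}N.$$

The first inequality uses the independence of $Y_K$ and $K$, and the last uses the independence of the $Y_i$. By Pinsker's inequality, the two laws are within $\delta$. The rest of $I$ and the later messages are then generated in the same way in both hybrids. Summing over $j$ proves (11).

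When $d=1$, the messages $M'$ are those of the decoy instance, so (11) gives the base case.

Let $d>1$. Given $(v,I)$, the pairs (tree, private coins) of the different players are independent. Fixing $M$ imposes a separate condition on each pair, so they remain independent. The conditional law of player $j$'s pair depends only on $(v,I_j,M)$, and it is given by the same rule for real and decoy instances.

Now define a protocol with $d-1$ rounds on input $I$. The players publicly sample $(v,M')$, which is independent of $I$. Each privately samples a tree and coins from the conditional law just described, using $M'$ in place of $M$, and choosing arbitrarily if that law is undefined. They then run rounds $2,\dots,d$. By (11), on each kind of instance the output is within $R\delta$ of the output of the original protocol. The advantage thus drops by at most $2R\delta$, which completes the induction. $\square$

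### 3.2 Decoys with random signs

Our first family accounts for the square root. On a rare event, every decoy is multiplied by a random sign, which erases the label. The true classifiers must nevertheless be exactly independent. We arrange this by letting at most one true block change sign, and making that change a Metropolis step.

Let $P$ be the distribution on $\{-1,1\}^\kappa$ with independent coordinates of mean $2\gamma$, and put

$$\rho(z)=\frac{P(-z)}{P(z)}=\Bigl(\frac{1-2\gamma}{1+2\gamma}\Bigr)^{\sum_iz_i}.$$

For $\gamma\le1/4$ we have $\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma$. By Cantelli's inequality, $\sum_iz_i\le2\gamma\kappa+\sqrt\kappa$ with probability at least $1/2$. Hence

$$\mathbf{Pr}_{z\sim P}\Bigl[\rho(z)\ge e^{-10\gamma^2\kappa-5\gamma\sqrt\kappa}\Bigr]\ge\tfrac12.\tag{12}$$

Take $R=\lceil\gamma\sqrt{k/p}\,\rceil$ and $\kappa=\lceil k/R\rceil$, so that $R\le k\le R\kappa\le2k$. Let $J=R$ and $c_j=j-1$, and let $\nu$ be uniform on $\{-1,1\}$. The background consists of independent $z^1,\dots,z^R\sim P$ and an independent $U$ uniform on $[0,1]$.

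Read an array $W$ row by row. Call an entry $W_{i,j}$ *active* if all earlier entries $W_{i',j'}$ with $j'\ne j$ equal $+1$. Let $\chi_j(W)$ be the product of the active entries among $W_{1,j},\dots,W_{p,j}$, an empty product being 1. Define

$$F_j(y,\omega,W)=\begin{cases}y\,\chi_j(W)\,z^j&\text{if }U\le\rho(z^j),\\ y\,z^j&\text{otherwise.}\end{cases}$$

**Claim 10** *The $R\kappa$ classifiers at the true leaves are diverse and $\gamma$-good. The decoy source has $\ln(1/q)=O(p+\gamma\sqrt{pk})$.*

**Proof:** Condition on $W^*$. If it contains no $-1$, then every $\chi_j(W^*)$ is 1. Otherwise let its first $-1$ be $W^*_{i_0,j_0}$. For $j\ne j_0$, the entries $W^*_{i,j}$ before this one equal $+1$, and those after it are inactive. So $\chi_j(W^*)=1$.

Thus $yF_j=z^j$ for all but at most one $j$. The exceptional block, if there is one, is negated with probability $\min\{1,\rho(z^j)\}$, independently of the other blocks. This moves mass $\min\{P(z),P(-z)\}$ in each direction between $z$ and $-z$, so it preserves $P$. Hence $yF_1,\dots,yF_R$ are independent with law $P$, which proves the first assertion.

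In the decoy source, let $E$ be the event that $W^*$ is all ones and $U\le\min_j\rho(z^j)$. By (12),

$$\mathbf{Pr}[E]\ge2^{-pR}\,2^{-R}\,e^{-10\gamma^2\kappa-5\gamma\sqrt\kappa}.$$

Call the first variable on an exit edge a *pivot*. The array of a leaf of tree $j$ contains exactly one pivot, at position $(i,j)$ with $i$ as in $(*)$. On $E$, all earlier entries equal $+1$, so the pivot is active. Negating it does not change which of $W_{1,j},\dots,W_{p,j}$ are active, and therefore negates $\chi_j(W)$.

It follows that negating $y$ together with all the pivots leaves $x$ unchanged on $E$. This operation preserves both $E$ and the probability measure. So every predictor is wrong on half of $E$, and $q\ge\mathbf{Pr}[E]/2$. Finally, $pR\le p+\gamma\sqrt{pk}$ and $\gamma^2\kappa\le1+\gamma\sqrt{pk}$. $\square$

### 3.3 Decoys from the Hilbert matrix

Our second family accounts for the logarithm. The Hilbert matrix has bounded norm, although each of its half-rows has a logarithmic sum. The true classifiers will share noise through whole rows. A decoy will stop sharing it in the middle of a row.

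Take $R=k$, $\kappa=1$, $J=3k$ and $c_j=k+j-1$, and let $\nu$ be the standard Gaussian distribution. Define the $k\times3k$ matrix $A$ by

$$A_{j,t}=\begin{cases}1/(k+j-t)&\text{if }1\le|k+j-t|\le k,\\0&\text{otherwise.}\end{cases}$$

Each row sums to zero. The first $c_j$ entries of row $j$ sum to $\eta=1+\frac12+\dots+\frac1k\ge\ln(k+1)$.

The matrix $A$ is a submatrix of a convolution operator of norm $\sup_{0<\theta\le\pi}|2\sum_{d=1}^k\sin(d\theta)/d|$. In this sum, the terms with $d\le1/\theta$ total at most 1. By summation by parts, the others total at most $\theta/\sin(\theta/2)\le\pi$ in absolute value. So $A$ has operator norm at most $2(1+\pi)<9$.

We may therefore let $\omega\in\mathbb R^k$ be a centered Gaussian vector with covariance $\mathrm{Id}-AA^{\top}/81$. Define

$$F_j(y,\omega,W)=\mathrm{sgn}\Bigl(3\gamma y+\omega_j+\frac1{9\sqrt p}\sum_{i=1}^p\sum_{t=1}^{3k}A_{j,t}W_{i,t}\Bigr).\tag{13}$$

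**Claim 11** *The $k$ classifiers at the true leaves are diverse and $\gamma$-good. The decoy source has $\ln(1/q)=O\bigl(1+p^2\gamma^2k/\ln^2(k+1)\bigr)$.*

**Proof:** Let $\Phi$ be the standard Gaussian distribution function. At the true leaves, the terms added to $3\gamma y$ in (13) form a centered Gaussian vector with identity covariance, independent of $y$. Multiplying this vector by $y$ does not change its law. So the true classifiers are correct independently, each with probability $\Phi(3\gamma)$. This is at least $\frac12+\gamma$, by concavity and the fact that $\Phi(3/4)>3/4$.

For the decoy source, let $\mu=27\gamma\sqrt p/\eta$. Form $\widetilde W$ by adding $\mu y$ to every entry of $W^*$. Consider the effect on (13) of using $\widetilde W$ in place of $W^*$, for a leaf described by $(*)$. The complete shared rows contribute no change, because the rows of $A$ sum to zero. The partly shared row contributes $\mu y\eta/(9\sqrt p)=3\gamma y$.

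So (13) is unchanged if we use $\widetilde W$ and delete the term $3\gamma y$. Hence $x$ is a function of $\widetilde W$ and of variables independent of $(y,W^*)$. The array $\widetilde W$ consists of $3kp$ independent unit-variance Gaussian observations of $\mu y$, and its Bayes error is $\Phi(-\mu\sqrt{3kp})$. Therefore

$$q\ge\Phi\bigl(-47\,p\gamma\sqrt k/\eta\bigr).$$

The claim follows because $\ln(1/\Phi(-u))=O(1+u^2)$ for $u\ge0$. $\square$

### 3.4 The lower bound

**Theorem 12** *There are constants $c,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$ and*

$$n\ge2k\,\bigl\lceil4p^2k^2S/\epsilon^2\bigr\rceil^p.$$

*Suppose a $p$-pass learner with memory $S$, using any number of examples, has error at most $\epsilon$ for every source and every list of $n$ base classifiers that contains a diverse and $\gamma$-good set of size $k$. Then $k$ satisfies (2).*

**Proof:** First consider the source in which $y$ is uniform and $x=yz$, where $z\sim P$ with $\kappa=k$. Here and below, pad the list to length $n$ with constant classifiers. The Bayes error is $\frac12\mathbf E[\min\{1,\rho(z)\}]$, so (12) gives $a=O(1+\gamma^2k)$. For small enough $\epsilon_0$, it follows that

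$$\gamma^2k=\Omega(a)\qquad\text{and}\qquad\gamma^2k\ge1.\tag{14}$$

Next use the two constructions with $N=\lceil4p^2k^2S/\epsilon^2\rceil$. Each has at most $k$ stages and at most $2kN^p\le n$ classifiers. Also $2pR\sqrt{S/N}\le\epsilon$, so Lemma 9 forces $q\le2\epsilon$ in both.

Claim 10 now gives $a=O(p+\gamma\sqrt{pk})$. So either $\gamma\sqrt{pk}=\Omega(a)$, or $p=\Omega(a)$ and $a^2/p=O(a)$. Using (14) in the second case, we get in both cases

$$\gamma^2k=\Omega(a^2/p).\tag{15}$$

By (14), $\ln(k+1)\ge2\Lambda$. Claim 11 therefore gives $a=O(1+p^2\gamma^2k/\Lambda^2)$. For small enough $\epsilon_0$, this yields

$$\gamma^2k=\Omega(a\Lambda^2/p^2).\tag{16}$$

Adding (14), (15) and (16) proves (2). $\square$

For fixed $\gamma,\epsilon,k$ and $p$, the learner of Corollary 7 uses $O(\log n)$ bits, while Theorem 12 applies to every learner that uses $o(n^{1/p})$ bits. With $p=1$, the two results show that throughout this range of memory the best worst-order error is

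$$\exp\Bigl(-\Theta\Bigl(\min\Bigl\{\gamma\sqrt k,\ \frac{\gamma^2k}{\ln^2(1/\gamma)}\Bigr\}\Bigr)\Bigr),$$

whenever the minimum exceeds a sufficiently large constant.
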